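\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Minimax Trade-off between Regret, Movement and Re-estimation\\ in Safe Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization under unknown linear constraints that are measured with noise and must hold at every time step. Chaudhary and Kalathil obtained $\tilde O(T^{2/3})$ regret by estimating the safe set once and then running gradient descent, and asked whether $\sqrt T$ is possible. Hutchinson, Chen and Alizadeh later reached $\tilde O(\sqrt T)$ with a randomized algorithm. We determine what such an improvement requires. If the cost may depend on the current action, as the analysis of gradient descent allows, then $T^{2/3}$ is optimal. If it depends only on past actions, then the minimax regret with $K$ estimates of the safe set and total squared movement $U$ is, up to logarithmic factors,
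\[
h\,(T/h)^{1/(2-2^{-K})}+\min\big\{(hT^2)^{1/3},\ T\sqrt{h/U}\big\},\qquad h=\sigma^2d^2,
\]
where $d$ is the dimension and $\sigma$ is the noise level relative to the safety gap. Thus no slowly moving algorithm improves on $T^{2/3}$, and $\sqrt T$ regret needs nearly linear movement. On the other hand, $O(\log\log T)$ estimates at times fixed in advance are enough, although the costs are adversarial. Our algorithm uses only convex projections. It replaces the confidence ellipsoid by a safety margin computed from its own past regret.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a decision maker repeatedly picks an action $x_t$ from a convex set, pays a convex cost $f_t(x_t)$, and is compared with the best fixed action in hindsight. Online gradient descent \cite{zinkevich} has three useful properties. Its regret is $O(\sqrt T)$. This guarantee holds for every cost sequence, even one that reacts to the current action. Finally, consecutive actions are only $O(1/\sqrt T)$ apart.

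In a physical system, such as a power network with uncertain line parameters, the actions must also respect constraints that can be learned only by operating the system. Chaudhary and Kalathil \cite{ck} formulated this as safe OCO with unknown linear constraints. Their SO-PGD algorithm explores near a safe baseline action, computes one conservative safe set, and runs gradient descent on it. After the exploration it retains the second and third properties above, but its regret is $\tilde O(T^{2/3})$. They left open whether $\sqrt T$ can be attained.

Hutchinson, Chen and Alizadeh \cite{hca} attained $\tilde O(\sqrt T)$ with an algorithm of a different kind. It draws every action at random from candidates that may be far apart, and the adversary must choose the cost without seeing the draw. It also recomputes the safe set $O(d\log T)$ times, at times that depend on the run. These features matter in applications, where actuators wear and each new operating region may need approval. It was not known whether any of them is necessary.

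In this paper, we show that the hidden random jumps are necessary and that almost all of the re-estimation is not. We give the minimax regret as a joint function of the two resources.

\subsection{Related Work}

\textbf{Safe OCO:} The model is due to \cite{ck} and builds on safe linear bandits \cite{amani}. The best known regret bounds are those of \cite{hca}: $\tilde O(d\sqrt T)$ using online optimization over a nonconvex set, and $\tilde O(d^{3/2}\sqrt T)$ using convex projections. Both assume that the whole cost function is revealed. General constraint classes are studied in \cite{sy}, and noiseless multi-point feedback in \cite{ha}. We know of no earlier lower bound above $\sqrt T$ for the problem of \cite{ck}.

\paragraph{OCO with Long Term Constraints:} This line of work \cite{mahdavi,yu} bounds the cumulative violation instead of forbidding violations. Our lower bounds also hold for this weaker goal when the constraints are observed only through noisy values.

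\paragraph{Limited Adaptivity and Switching:} The exponents $1/(2-2^{-K})$ are familiar from batched \emph{stochastic} bandits \cite{perchet,gao}, and our lower bound in $K$ adapts the argument of \cite{gao}. The algorithms there eliminate actions permanently, which cannot be done under adversarial costs. Indeed, linear bandits with adversarial contexts need nearly $d\log T$ updates \cite{ruan}. With finitely many actions, adaptive adversaries are known to defeat algorithms that rarely switch \cite{at}. That obstacle does not constrain movement over a known convex set. In online control of unknown systems, \cite{cck} combines $\sqrt T$ regret with few switches against an oblivious adversary.

\paragraph{Exploration by Perturbation:} We borrow several ideas. Parallel copies of gradient descent with linear perturbations appear in \cite{cck}, and determinant doubling in \cite{ayps}. Gaussian perturbations shaped by the Gram matrix come from Thompson sampling \cite{ag}; see \cite{gopalan} for an efficient minimax-optimal version for stochastic linear bandits, and \cite{wei} for adaptive perturbations in adversarial ones. Confidence bounds based on Gaussian width are used in \cite{wkj}. Paying for estimation error with negative regret goes back at least to \cite{ble,llwz}.

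\subsection{Main Contributions}

First, we show that the $T^{2/3}$ rate of SO-PGD is optimal in the protocol in which its guarantee holds, where the cost may depend on the current action. If the adversary sees only past actions, the rate is still optimal among all algorithms with squared movement $O(T^{2/3})$. Both statements hold already with two dimensions, one constraint and linear costs.

Second, we give an algorithm that attains every regret level between $T^{2/3}$ and $\sqrt T$ with essentially the least possible movement and number of estimates, and with the optimal dependence on the dimension and the noise. Its safety margin at a point is proportional to the unused part of its regret budget against that point. A large margin at the best action has therefore been paid for in advance. In particular, we get $\tilde O(d\sqrt T)$ regret from convex projections and $O(\log\log T)$ scheduled estimates. A variant that sees only the gradient at the played action has the same exponents in $T$, with $d^{3/2}$ in place of $d$.

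\subsection{Notations}

We write $\norm{x}$ for the Euclidean norm, $\norm{x}_V^2=x^\top Vx$, and $\Pi_S$ for Euclidean projection onto $S$. The symbol $\E_\xi$ denotes integration over $\xi\sim N(0,I_d)$ with everything else held fixed. The Gaussian width of a set $\T$ is $w(\T)=\E_\xi\sup_{u\in\T}u^\top\xi$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

\section{Safe Online Convex Optimization: Problem Formulation}

At each step $t=1,\dots,T$, the algorithm selects $x_t$ from a known set $\X\subset\R^d$. The cost function $f_t$ is then revealed, and a measurement $y_t=Ax_t+w_t$ is recorded. The matrix $A$, with rows $a_1^\top,\dots,a_m^\top$, is unknown. The safe set is $\X^s=\{x\in\X:Ax\le b\}$, where $b$ is known. The algorithm must keep all actions in $\X^s$ with probability at least $1-\delta$, and its regret is
\[
R(T)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x^\star),\qquad x^\star\in\arg\min_{x\in\X^s}\sum_{t=1}^Tf_t(x).
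\]

An \emph{adaptive} adversary chooses $f_t$ as a function of $x_1,\dots,x_{t-1}$. This is the model of \cite{hca}. A \emph{reactive} adversary may also use $x_t$. The guarantee of SO-PGD covers reactive adversaries, because its exploration ignores the costs and the analysis of gradient descent is pathwise. Against a deterministic algorithm, any adversary who sees the past measurements can act as a reactive one.

We measure two resources. The \emph{movement} of the algorithm is
\[
M(T)=\sum_{t=2}^T\norm{x_t-x_{t-1}}^2 .
\]
The algorithm makes \emph{at most $K$ estimates} if there are possibly random times $0=t_0\le t_1\le\dots\le t_{K+1}=T$ such that the choice of $t_{k+1}$, and of the actions up to $t_{k+1}$, uses no measurement later than $y_{t_k}$. It may still use every revealed cost immediately. SO-PGD has $K=1$ and $M(T)=O(T^{2/3})$.

\subsection{Model Assumptions}

We state the assumptions in normalized form, with known parameters $\gamma\in(0,1]$ and $\sigma\ge1/\gamma$.

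\begin{assumption}[Cost Functions]\label{as:cost}
Each $f_t$ is convex and differentiable, with $\norm{\nabla f_t}\le1$ on $\X$.
\end{assumption}

\begin{assumption}[Boundedness and Safe Baseline]\label{as:set}
The set $\X$ is compact and convex, contains $0$, and has diameter at most $1$. For all $i$, $b_i=1$ and $\norm{a_i}\le1/\gamma$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{as:noise}
Given everything that precedes it, $w_t$ has a law that depends only on $(t,x_t)$. Under this law, $\E e^{\lambda w_{t,i}}\le e^{\lambda^2\sigma^2/2}$ for all $i$ and all $\lambda\in\R$.
\end{assumption}

The normalization loses nothing. Suppose, as in \cite{ck}, that a baseline $x^s$ and its value $b^s=Ax^s$ are known, with safety gap $\Delta=\min_i(b_i-b_i^s)>0$. Let $D$ be the diameter, $G$ the gradient bound, $L_A$ the bound on $\norm{a_i}$ and $\sigma_w$ the noise level. Move $x^s$ to the origin, and divide lengths by $D$, costs by $GD$ and the $i$th constraint by $b_i-b_i^s$. This gives $\gamma=\min\{1,\Delta/(L_AD)\}$ and $\sigma=\max\{\sigma_w/\Delta,1/\gamma\}$.

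Assumption \ref{as:noise} is somewhat stronger than the martingale assumption of \cite{ck,hca}. It covers independent noise, and also $y_t=A_tx_t$ with bounded i.i.d.\ matrices $A_t$ of mean $A$.

\section{Tilted Safe Projected Gradient Descent (TS-PGD) Algorithm}

Algorithm \ref{alg} runs in phases $k=0,\dots,K$. With $C_0$ the absolute constant of Theorem \ref{thm:tal} in the appendix, put
\[
\iota=\log(4mT/\delta),\qquad \beta=6(C_0+2)\sigma\sqrt\iota,\qquad H=(68\beta d)^2\iota=\Theta(\sigma^2d^2\iota^2).
\]
A \emph{schedule} is a list of integer phase lengths with
\[
H/\gamma^2\le n_0\le\dots\le n_K\le T,\qquad n_0+\dots+n_{K-1}<T\le n_0+\dots+n_K .
\]
The last phase is cut off at step $T$. Let $\gamma_0=\gamma$, and $\gamma_k=1/2$ for $k\ge1$. For $k<K$ define
\begin{equation}\label{eq:par}
N_k=\frac{4n_{k+1}}{\gamma_k},\qquad \tau_k=\frac{\beta N_k}{n_k},\qquad
B_k=(6\sqrt d+7\tau_kd)\sqrt{n_k\iota}\ \le\ \frac{n_{k+1}}{2\gamma_k}\sqrt{\frac H{n_k}} .
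\end{equation}
The inequality uses $n_k\le n_{k+1}$ and $\beta\ge1$. The number $B_k$ is the regret budget of phase $k$.

\begin{algorithm}[h]
\caption{TS-PGD Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma,\sigma,\delta,T$ and a schedule $n_0,\dots,n_K$. Set $S_0=\gamma\X$.
\FOR{$k=0,\dots,K-1$}
\FOR{each of the next $n_k$ steps $t$}
\STATE Draw $\xi_t\sim N(0,I_d)$, and draw $j_t$ uniformly from $\{+,-,\circ\}$.
\STATE Play $x_t=x_t^{j_t}(\xi_t)\in S_k$, computed from \eqref{eq:triple}.
\ENDFOR
\STATE Read the measurements of this phase and compute $S_{k+1}$ from \eqref{eq:set}.
\ENDFOR
\STATE For the remaining steps, run online projected gradient descent on $S_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Safe Exploration}

Fix a phase $k<K$, drop the index $k$, and let $\eta=\sqrt{3d\iota/n}$. A \emph{triple with tilt} $\theta\in\R^d$ consists of three sequences in $S$. Starting from $x_0^\pm=g_0^\pm=0$ and $p_1=1/2$, they are given by
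\begin{equation}\label{eq:triple}
\begin{aligned}
x_t^\pm&=\Pi_S\big(x_{t-1}^\pm-\eta(g_{t-1}^\pm\mp\theta)\big),\qquad
x_t^\circ=p_tx_t^++(1-p_t)x_t^-,\\
p_{t+1}&=\Pi_{[0,1]}\big(p_t-\eta\,(g_t^\circ)^\top(x_t^+-x_t^-)\big),
\end{aligned}
\end{equation}
where $g_t^j=\nabla f_t(x_t^j)$. The first two sequences are pushed in opposite directions, and the third follows the better of them. This produces a negative term in the regret.

\begin{lemma}\label{lem:triple}
For every $\theta$, every $v\in S$ and all costs $f_1,\dots,f_\ell$,
\[
\sum_{t=1}^\ell\Big(\frac13\sum_jf_t(x_t^j)-f_t(v)\Big)\le\frac1\eta+\eta\ell+1+\frac23\sum_{t=1}^\ell\sum_j|\theta^\top x_t^j|-\frac\ell3|\theta^\top v| .
\]
\end{lemma}

Number the steps of the phase $1,\dots,n$. Let $V_t=I+\sum_{t'<t}x_{t'}x_{t'}^\top$ and $V=V_{n+1}$. These matrices do not involve the measurements. The phase is divided into \emph{blocks}. If $V_J$ is the matrix at the first step of block $J$, then the block ends at the first step $t$ with $\det V_{t+1}>2\det V_J$, or at $t=n$.

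For each $\xi\in\R^d$, let $x_t^j(\xi)$ be the triple that starts at the beginning of the current block with tilt $\tau V_J^{-1/2}\xi$. The algorithm draws a fresh $\xi_t$ at every step and computes this triple from the costs already revealed in the block.

\subsection{Estimation of Conservative Safe Set}

At the end of the phase, the algorithm forms the estimates $\hat a_i=V^{-1}\sum_{t=1}^nx_ty_{t,i}$ and the convex function
\[
\phi(v)=B-\sum_{t=1}^n\big(f_t(x_t)-f_t(v)\big).
\]
Thus $\phi(v)$ is the part of the budget that was not used against $v$. The next lemma is the key step. It says that a point of $S$ can be poorly explored only if $\phi$ is large there.

\begin{lemma}\label{lem:width}
With probability at least $1-2e^{-\iota}$, we have $\phi>0$ on $S$ and
\[
\E_\xi\sup_{v\in S}\frac{|\xi^\top V^{-1/2}v|}{\phi(v)}\le\frac6{\tau n}.
\]
\end{lemma}

The estimation error behaves like $\sigma V^{-1/2}\xi$, so a multiple of $\phi$ can serve as the safety margin. Restoring the phase index, we define
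\begin{equation}\label{eq:set}
S_{k+1}=\X\cap\Big\{\lambda v:\ v\in S_k,\ \ 0\le\lambda\le\frac1{\gamma_k},\ \ \lambda\Big(\hat a_{k,i}^\top v+\frac{\phi_k(v)}{N_k}\Big)\le1\ \text{for all }i\Big\}.
\end{equation}

\begin{lemma}\label{lem:safe}
Each $S_k$ is compact and convex and contains $0$. With probability at least $1-\delta$, the following hold for all $k<K$, all $v\in S_k$ and all $i$:
\begin{equation}\label{eq:two}
\sum_{t\in\text{\rm phase }k}\big(f_t(x_t)-f_t(v)\big)\le B_k-\phi_k(v),\qquad
|(\hat a_{k,i}-a_i)^\top v|\le\frac{\phi_k(v)}{N_k}.
\end{equation}
On this event, $S_k\subseteq\X^s$ for all $k\le K$.
\end{lemma}

Each step takes $O(T)$ projections and gradient evaluations. As in \cite{ck,hca}, we treat projections as exact. Projection onto $S_k$ is a convex program in $d+k$ variables. Indeed, $x\in S_k$ if and only if there are $\lambda_0,\dots,\lambda_{k-1}\ge0$ such that, with $\lambda_k=1$, we have $x\in\lambda_0\gamma\X$ and
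\[
x\in\lambda_{l+1}\X,\qquad \gamma_l\lambda_l\le\lambda_{l+1},\qquad \hat a_{l,i}^\top x+\lambda_l\phi_l(x/\lambda_l)/N_l\le\lambda_{l+1}\qquad(l<k,\ i\le m).
\]

\subsection{Online Projected Gradient Descent}

The last phase needs no exploration. It starts at $0$ and plays $x_{t+1}=\Pi_{S_K}(x_t-\nabla f_t(x_t)/\sqrt T)$. Its regret against every point of $S_K$ is at most $\sqrt T$ \cite{zinkevich}, and its movement is at most $1$.

\subsection{Main Results}

Let $h=\sigma^2d^2$ and $\alpha_K=1/(2-2^{-K})$. Say that an algorithm \emph{guarantees} regret $r\ge0$ if, on every instance satisfying Assumptions \ref{as:cost}--\ref{as:noise}, with probability at least $1-1/T$, all its actions are safe and $R(T)\le r$. The minimax regret is the infimum of such $r$.

\begin{theorem}\label{thm:main}
Fix $\gamma\le1/4$. Let $d\ge2$, $\sigma\ge1/\gamma$, $K\ge1$ and $U\ge d^2+1$, and let $T\ge h$ exceed an absolute constant. Among algorithms with at most $K$ estimates and $M(T)\le U$, the minimax regret against adaptive adversaries is
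\[
\tilde\Theta\Big(h\,(T/h)^{\alpha_K}+\min\big\{(hT^2)^{1/3},\ T\sqrt{h/U}\big\}\Big).
\]
Against reactive adversaries it is $\tilde\Theta\big((hT^2)^{1/3}\big)$, however large $K$ and $U$ are. The hidden factors depend only on $\gamma$ and, polylogarithmically, on $T$ and $m$.
\end{theorem}

With unrestricted movement, one, two and three estimates give the exponents $2/3$, $4/7$ and $8/15$. For $\alpha\in[1/2,2/3)$, regret $T^\alpha$ requires movement of order $T^{2-2\alpha}$. The theorem follows from the next three statements.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:cost}--\ref{as:noise} hold and let the adversary be adaptive.

(i) For every schedule, TS-PGD makes $K$ estimates and has $M(T)\le1+\sum_{k<K}n_k$. With probability at least $1-\delta$, all its actions are safe and
\[
R(T)\le n_0+\sqrt T+\sum_{k=0}^{K-1}\frac{n_{k+1}}{2\gamma_k}\sqrt{\frac H{n_k}} .
\]

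(ii) A variant that observes only $\nabla f_t(x_t)$, and uses two projections onto $S_k$ per step, has the same guarantees with $H$ replaced by $H_1=O\big(\sigma^2d^3\log^3(4m\sigma dT/\delta)\big)$ in both the schedule and the bound.
\end{theorem}

\begin{proposition}\label{prop:det}
For $T\ge h$, SO-PGD with a deterministic optimal design in place of its random exploration has $K=1$ and $M(T)\le d^2+1$. Against any reactive adversary, with probability at least $1-\delta$, it is safe and has $R(T)=O\big(\gamma^{-1}\sqrt\iota\,(hT^2)^{1/3}\big)$.
\end{proposition}

For a single constraint, let $W(T)=\sum_t(a^\top x_t-1)$ be the signed cumulative violation. A safe run has $W(T)\le0$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\gamma\le1/4$, $\sigma\ge1/\gamma$ and $T\ge h$. There is a family of instances with one constraint, linear costs and $N(0,\sigma^2)$ noise on which, for any algorithm, safe or not, the worst-case value of $\E[5R(T)+W(T)]$ is at least
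\begin{enumerate}
\item[(i)] $\frac1{40}(hT^2)^{1/3}$ against a reactive adversary;
\item[(ii)] $\frac1{40}\min\{(hT^2)^{1/3},T\sqrt{h/U}\}$ against an adaptive adversary, if the algorithm always has $\E M(T)\le U$, where $U\ge1$;
\item[(iii)] $\frac1{16(K+1)^2}\,h\,(T/h)^{\alpha_K}$ for a fixed cost, if the algorithm makes at most $K$ estimates.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $n_0=n_1=\lceil H/\gamma^2\rceil$ and then $n_{k+1}=\min\{T,\lceil2\sqrt{Tn_k}\rceil\}$. This schedule has $K=O(\log\log T)$, and Theorem \ref{thm:upper} gives regret $O(H/\gamma^2+K\sqrt{HT})$. The leading term is $\tilde O(\sigma d\sqrt T)$, with no additional factor of $1/\gamma$.
\end{remark}

\begin{remark}
Since the diameter is at most $1$, $M(T)$ is at most the path length $\sum_t\norm{x_t-x_{t-1}}$, which is at most the number of switches. So Theorem \ref{thm:lower}(ii) also applies to budgets on these quantities. It also shows that a ramp limit $\norm{x_t-x_{t-1}}\le T^{-1/6}$ already forces regret $\Omega(T^{2/3})$.
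\end{remark}

\section{Regret Analysis}\label{sec:regret}

We prove the regret bound of Theorem \ref{thm:upper} on the event of Lemma \ref{lem:safe}. The argument uses only \eqref{eq:two} and the upper bound on $B_k$ in \eqref{eq:par}. In phase $k$ we compare with a shrunk copy $u_k=\rho_kx^\star$ of the best action, where
\[
\rho_0=\gamma,\qquad \epsilon_k=\phi_k(u_k)/N_k,\qquad \rho_{k+1}=\rho_k/(\rho_k+2\epsilon_k).
\]

\begin{lemma}\label{lem:comp}
For all $k\le K$, $u_k\in S_k$ and $\gamma_k\le\rho_k\le1$. For $k<K$, $n_{k+1}(1-\rho_{k+1})\le\phi_k(u_k)/2$.
\end{lemma}

Writing $I_k$ for the set of steps of phase $k$, we have
\[
R(T)=\underbrace{\sum_{t\in I_0}\big(f_t(u_0)-f_t(x^\star)\big)}_{\text{Term I}}
+\underbrace{\sum_{k=0}^K\sum_{t\in I_k}\big(f_t(x_t)-f_t(u_k)\big)}_{\text{Term II}}
+\underbrace{\sum_{k=1}^K\sum_{t\in I_k}\big(f_t(u_k)-f_t(x^\star)\big)}_{\text{Term III}}.
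\]

\subsection{Regret of Term I}

Each summand is at most $1$, so Term I is at most $n_0$.

\subsection{Regret of Term II}

The points $u_k$ depend on future costs, but \eqref{eq:two} holds for all points of $S_k$ at once. Together with the bound for the last phase, it gives
\[
\text{Term II}\le\sqrt T+\sum_{k<K}B_k-\sum_{k<K}\phi_k(u_k).
\]

\subsection{Regret of Term III}

Since $\norm{u_k-x^\star}\le1-\rho_k$, Lemma \ref{lem:comp} gives $\text{Term III}\le\frac12\sum_{k<K}\phi_k(u_k)$. Each $\phi_k(u_k)$ is nonnegative by \eqref{eq:two}, so the negative part of Term II cancels Term III. Hence
\begin{equation}\label{eq:total}
R(T)\le n_0+\sqrt T+\sum_{k<K}B_k .
\end{equation}

\section{Lower Bounds}\label{sec:lower}

Let $d'=d-1$. For $z,z'\in\R^{d'}$ write $\langle z,z'\rangle=z^\top z'/d'$ and $|z|^2=\langle z,z\rangle$. The actions are $x=\frac13(s,z/\sqrt{d'})$ with $s\in[0,2]$ and $z\in[-1,1]^{d'}$. The constraint and the costs are
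\[
a^\top x=s-\langle\mu,z\rangle\le1,\qquad f_t(x)=\tfrac15\big(-s+\langle c_t,z\rangle\big),
\]
where $\mu\in[-\frac12,\frac12]^{d'}$ is unknown and the adversary chooses $c_t\in[-1,1]^{d'}$. The diameter is $2\sqrt2/3$, $\norm a\le4$ and $\norm{\nabla f_t}\le3\sqrt2/5$, so the assumptions hold.

For each $z$, the best safe choice of $s$ is $1+\langle\mu,z\rangle$. With $\Gamma=\sum_tc_t$, minimizing over $z$ gives $5\sum_tf_t(x^\star)=-T-\norm{\Gamma-T\mu}_1/d'$. Therefore
\begin{equation}\label{eq:id}
5R(T)+W(T)=\sum_{t=1}^T\langle c_t-\mu,z_t\rangle+\frac1{d'}\norm{\Gamma-T\mu}_1\ \le\ 3T .
\end{equation}

This identity explains the first two lower bounds. Its last term is the error of $\Gamma/T$ as an estimator of $\mu$. If the adversary's rule does not use $\mu$, this error can be small only when $\sum_t|z_t|^2$ is large. Now let $c_t$ be the adversary's best prediction of $z_t$. The first term then charges the algorithm for all of the predictable part of $\sum_t|z_t|^2$. Only unpredictable exploration is free, and the amount of it is bounded by the movement. The proofs are in Appendix \ref{app:lower}.

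\section{Conclusion}

We determined the minimax regret of safe OCO with unknown linear constraints as a function of movement and of the number of safe set estimates. Gradient descent on a once-estimated safe set is optimal if the algorithm must be predictable or move slowly. Otherwise, $O(\log\log T)$ scheduled estimates give $\tilde O(d\sqrt T)$ regret.

Three questions remain. We have not determined the optimal dependence on $\gamma$. With a single gradient per step, our upper bound has $d^{3/2}$ where the lower bound has $d$. Finally, our optimal dependence on $d$ uses Assumption \ref{as:noise} and an adversary who does not see the measurements, and we do not know whether these conditions are needed.

\begin{thebibliography}{99}\small
\bibitem{ayps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{ag} S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
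\bibitem{at} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
\bibitem{amani} S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
\bibitem{ble} S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{cck} A. Cassel, A. Cohen and T. Koren. Rate-optimal online convex optimization in adaptive linear control. arXiv:2206.01426.
\bibitem{ck} S. Chaudhary and D. Kalathil. Safe online convex optimization with unknown linear safety constraints. arXiv:2111.07430.
\bibitem{gao} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
\bibitem{gopalan} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem{ha} S. Hutchinson and M. Alizadeh. Safe online convex optimization with multi-point feedback. L4DC, 2024.
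\bibitem{hca} S. Hutchinson, T. Chen and M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{llwz} C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem{mahdavi} M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
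\bibitem{ruan} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
\bibitem{sy} K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wkj} A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{wei} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
\bibitem{yu} H. Yu, M. Neely and X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix
\section{Appendix}

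\subsection{Preliminaries}

We use three known results. For a bounded symmetric set $\T$, we have $w(\T)\ge\E_\xi|u^\top\xi|$ for each $u\in\T$, and so
\begin{equation}\label{eq:rad}
\sup_{u\in\T}\norm u\le\sqrt{\pi/2}\;w(\T).
\end{equation}
We have used \eqref{eq:rad} to absorb the usual diameter term in the first result.

\begin{theorem}[Talagrand's comparison inequality; {\cite[Theorem 4.1]{lmpv}}, {\cite[Section 8.6]{versh}}]\label{thm:tal}
There is an absolute constant $C_0$ with the following property. Let $\T\subset\R^d$ be bounded and symmetric, and let the random vector $\zeta$ satisfy $\E e^{u^\top\zeta}\le e^{\sigma^2\norm u^2/2}$ for all $u$. Then for $\iota\ge1$, with probability at least $1-2e^{-\iota}$, $\sup_{u\in\T}u^\top\zeta\le C_0\sigma\sqrt\iota\,w(\T)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{ayps}}]\label{thm:ayps}
Let $V=I+\sum_tx_tx_t^\top$ and $\hat a_i=V^{-1}\sum_tx_ty_{t,i}$, with conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-e^{-\iota}$, $\norm{\hat a_i-a_i}_V\le\sigma\sqrt{\log\det V+2\iota}+\norm{a_i}$.
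\end{theorem}

In our setting $\log\det V\le d\log(1+T)\le d\iota$ and $\norm{a_i}\le\sigma$. So this radius is at most $\beta_1=3\sigma\sqrt{d\iota}$.

\begin{theorem}[Kiefer--Wolfowitz; {\cite[Theorem 21.1]{ls}}]\label{thm:kw}
If a compact set $S$ spans $\R^d$, there is a distribution $\pi$ on at most $d(d+1)/2$ points of $S$ such that $\Sigma=\sum_x\pi(x)xx^\top$ satisfies $\norm v_{\Sigma^{-1}}^2\le d$ for all $v\in S$.
\end{theorem}

\subsection{Proof of Lemma \ref{lem:triple}}

For later use, we let the $g_t^j$ in \eqref{eq:triple} be arbitrary vectors of norm at most $G$. The optimality condition of the projection gives
\[
2\eta(g_{t-1}^\pm\mp\theta)^\top(x_t^\pm-v)\le\norm{x_{t-1}^\pm-v}^2-\norm{x_t^\pm-v}^2-\norm{x_t^\pm-x_{t-1}^\pm}^2 .
\]
Add $2\eta(g_{t-1}^\pm)^\top(x_{t-1}^\pm-x_t^\pm)\le\eta^2G^2+\norm{x_t^\pm-x_{t-1}^\pm}^2$ and sum over $t=1,\dots,\ell$. Since $g_0^\pm=0$ and $(g_\ell^\pm)^\top(x_\ell^\pm-v)\le G$, we get
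\begin{equation}\label{eq:pm}
\sum_{t=1}^\ell(g_t^\pm)^\top(x_t^\pm-v)\le\frac1{2\eta}+\frac{\eta G^2\ell}2+G+\sum_{t=1}^\ell|\theta^\top x_t^\pm|\mp\ell\,\theta^\top v .
\end{equation}
Let $\varsigma\in\{+,-\}$ be the sign of $\theta^\top v$. Then $x_t^\circ-x_t^\varsigma=(p_t-p)(x_t^+-x_t^-)$ for a fixed $p\in\{0,1\}$. The standard gradient descent bound for the sequence $p_t$ gives
\begin{equation}\label{eq:circ}
\sum_{t=1}^\ell(g_t^\circ)^\top(x_t^\circ-x_t^\varsigma)\le\frac1{8\eta}+\frac{\eta G^2\ell}2 .
\end{equation}
Define
\[
\Lambda_t(v)=\tfrac13\big[(g_t^+)^\top(x_t^+-v)+(g_t^-)^\top(x_t^--v)+(g_t^\varsigma)^\top(x_t^\varsigma-v)+(g_t^\circ)^\top(x_t^\circ-x_t^\varsigma)\big].
\]
Adding \eqref{eq:circ} and the cases $+$, $-$ and $\varsigma$ of \eqref{eq:pm}, we obtain
\begin{equation}\label{eq:lin}
\sum_{t=1}^\ell\Lambda_t(v)\le\frac1\eta+\eta G^2\ell+G+\frac23\sum_{t=1}^\ell\sum_j|\theta^\top x_t^j|-\frac\ell3|\theta^\top v| .
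\end{equation}
For the true gradients, $G=1$, and convexity gives $\Lambda_t(v)\ge\frac13\sum_jf_t(x_t^j)-f_t(v)$. \qed

\subsection{Proof of Lemma \ref{lem:width}}

Let $\E_t$ denote expectation given everything before the draws of step $t$. The cost $f_t$, the current block, and the maps $\xi\mapsto x_t^j(\xi)$ are determined by this past.

\emph{Step 1: two martingale bounds.} Let $q_t=\norm{x_t}_{V_t^{-1}}^2\in[0,1]$. Then $\sum_tq_t\le2\sum_t\log(1+q_t)=2\log\det V\le2d\iota$. Since $\E_te^{-q_t}\le e^{-\E_tq_t/2}$, the process $\exp\sum_t(\frac12\E_tq_t-q_t)$ is a supermartingale. So with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:q}
\sum_t\E_tq_t\le2\sum_tq_t+2\iota\le6d\iota .
\end{equation}
The values of $f_t$ on $\X$ lie in an interval of length $1$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:az}
\sum_tf_t(x_t)\le\sum_t\E_tf_t(x_t)+\sqrt{n\iota/2}.
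\end{equation}
Fix a run on which both bounds hold. The rest of the proof is deterministic.

\emph{Step 2: one block.} For a block $J$ and $g\in\R^d$, let
\[
\Psi_J(g)=\sup_{v\in S}\Big[\frac{\tau|J|}3|g^\top v|-\sum_{t\in J}f_t(v)\Big].
\]
Apply Lemma \ref{lem:triple} with $\theta=\tau V_J^{-1/2}\xi$, take the supremum over $v$, and integrate over $\xi$. Averaging over $\xi$ and $j$ is exactly how $x_t$ is drawn, so
\[
\E_\xi\Psi_J(V_J^{-1/2}\xi)\le\frac1\eta+\eta|J|+1+\sum_{t\in J}\Big(2\tau\,\E_t|\xi_t^\top V_J^{-1/2}x_t|-\E_tf_t(x_t)\Big).
\]
For $t\in J$ we have $V_t\succeq V_J$ and $\det V_t\le2\det V_J$, hence $V_t\preceq2V_J$. By the Cauchy--Schwarz inequality, $\E_t|\xi_t^\top V_J^{-1/2}x_t|\le\sqrt{2d\,\E_tq_t}$.

Since $V_J^{-1}\succeq V^{-1}$, the vector $V_J^{-1/2}\xi$ has the law of $V^{-1/2}\xi$ plus an independent centered Gaussian vector. As $\Psi_J$ is convex, Jensen's inequality gives $\E_\xi\Psi_J(V^{-1/2}\xi)\le\E_\xi\Psi_J(V_J^{-1/2}\xi)$.

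\emph{Step 3: summing over blocks.} Every block but the last doubles the determinant. So there are at most $1+d\log_2(1+n)\le3d\iota$ blocks, and also at most $n$. Thus $\sum_J(1/\eta+\eta|J|+1)\le3\sqrt{3dn\iota}$. By \eqref{eq:q}, $\sum_t\sqrt{2d\,\E_tq_t}\le d\sqrt{12n\iota}$. Let
\[
Z(\xi)=\sup_{v\in S}\Big[\frac{\tau n}3|\xi^\top V^{-1/2}v|-\phi(v)\Big]\le\sum_J\Psi_J(V^{-1/2}\xi)+\sum_tf_t(x_t)-B .
\]
Using Step 2 and \eqref{eq:az},
\[
\E_\xi Z\le3\sqrt{3dn\iota}+\sqrt{n\iota/2}+2\tau d\sqrt{12n\iota}-B<0 .
\]

\emph{Step 4: passing to a ratio.} Let $\phi_*=\min_S\phi$. Then $Z+\phi_*\ge0$ everywhere, so $\E_\xi Z<0$ forces $\phi_*>0$. For every $v\in S$,
\[
\frac{\tau n}3\cdot\frac{|\xi^\top V^{-1/2}v|}{\phi(v)}\le1+\frac{Z(\xi)}{\phi(v)}\le1+\frac{Z(\xi)+\phi_*}{\phi_*}.
\]
The right side does not depend on $v$ and has expectation at most $2$. \qed

\subsection{Proof of Lemma \ref{lem:safe} and Lemma \ref{lem:comp}}

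\begin{proof}[Proof of Lemma \ref{lem:safe}]
By induction, the second set in \eqref{eq:set} is a continuous image of a compact set, and it contains $0$. A convex combination $\kappa\lambda v+(1-\kappa)\lambda'v'$ of two of its points equals $\bar\lambda\bar v$, where $\bar\lambda=\kappa\lambda+(1-\kappa)\lambda'$ and $\bar v$ is the corresponding convex combination of $v$ and $v'$. Convexity of $\phi_k$ shows that $(\bar\lambda,\bar v)$ satisfies the inequalities in \eqref{eq:set}. So $S_{k+1}$ is compact and convex.

The first inequality in \eqref{eq:two} holds by the definition of $\phi_k$. For the second, fix a phase. Condition on the history before it and on all actions in it. This determines $V$ and $\phi$. Neither the algorithm nor the adversary reads the measurements of the phase while it lasts. So by Assumption \ref{as:noise}, its noise vectors are conditionally independent, with $\sigma$-sub-Gaussian coordinates. Hence $\zeta_i=V^{-1/2}\sum_tx_tw_{t,i}$ satisfies
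\[
\E e^{u^\top\zeta_i}\le\exp\Big(\frac{\sigma^2}2\sum_t(u^\top V^{-1/2}x_t)^2\Big)\le e^{\sigma^2\norm u^2/2}.
\]
On the event of Lemma \ref{lem:width}, the set $\T=\{\pm V^{-1/2}v/\phi(v):v\in S\}$ has $w(\T)\le6/(\tau n)$. We have $\hat a_i-a_i=V^{-1/2}(\zeta_i-V^{-1/2}a_i)$ and $\norm{V^{-1/2}a_i}\le\sigma$. By Theorem \ref{thm:tal} and \eqref{eq:rad}, with probability at least $1-2e^{-\iota}$,
\[
\sup_{v\in S}\frac{|(\hat a_i-a_i)^\top v|}{\phi(v)}\le(C_0+2)\sigma\sqrt\iota\,w(\T)\le\frac\beta{\tau n}=\frac1N .
\]
The total failure probability is at most $K(2+2m)e^{-\iota}\le\delta$.

Finally, $S_0=\gamma\X$ is safe because $\norm{a_i}\le1/\gamma$. A point $\lambda v\in S_{k+1}$ is safe because $a_i^\top\lambda v\le\lambda(\hat a_{k,i}^\top v+\phi_k(v)/N_k)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Clearly $u_0\in S_0$. Suppose that $u_k\in S_k$ and $\gamma_k\le\rho_k\le1$. Since $n_k\ge H/\gamma^2$, \eqref{eq:par} gives $B_k\le n_{k+1}$. By \eqref{eq:two}, $0\le\phi_k(u_k)\le B_k+n_k\le2n_{k+1}$. So $0\le\epsilon_k\le\gamma_k/2\le\rho_k/2$, and $\rho_{k+1}\in[1/2,1]$.

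Let $\lambda=1/(\rho_k+2\epsilon_k)\le1/\gamma_k$. Then $u_{k+1}=\lambda u_k\in\X$. By \eqref{eq:two} and the safety of $x^\star$,
\[
\lambda(\hat a_{k,i}^\top u_k+\epsilon_k)\le\lambda(a_i^\top u_k+2\epsilon_k)\le\lambda(\rho_k+2\epsilon_k)=1 .
\]
Thus $u_{k+1}\in S_{k+1}$. Lastly, $1-\rho_{k+1}\le2\epsilon_k/\gamma_k=\phi_k(u_k)/(2n_{k+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of (i)]
Safety is Lemma \ref{lem:safe}. The regret bound follows from \eqref{eq:total} and \eqref{eq:par}. Each move out of a step before the last phase adds at most $1$ to $M(T)$, and the last phase adds at most $1$ in total.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\iota_1=\log(4m\sigma dT/\delta)$ and $L=\lceil C_1d\iota_1\rceil$, for a large absolute constant $C_1$. We change each phase $k<K$ as follows.
\begin{itemize}
\item Use $\eta=\sqrt{L/n}$ and $\tau=240\beta_1N/n$.
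\item Also end a block when its length reaches $\lfloor n/L\rfloor$, and call such a block \emph{full}. We will have $n\ge H_1\ge L$.
\item Draw $\xi$ once per block and run a single triple, with $g_t^j=3\cdot\mathbf 1\{j_t=j\}\nabla f_t(x_t)$.
\item Use $\phi(v)=\frac{\tau n}{240}\norm v_{V^{-1}}=N\beta_1\norm v_{V^{-1}}$ in \eqref{eq:set}.
\end{itemize}
The second inequality in \eqref{eq:two} now follows from Theorem \ref{thm:ayps}. We prove the first with a new budget. Here $\E_t$ also conditions on the current block's $\xi$, and \eqref{eq:q} still holds.

At most $3d\iota\le L/2$ blocks are not full, and they cover at most $n/2$ steps. So the full blocks cover at least $n/2$ steps, their number lies between $L/2$ and $2L$, and there are at most $3L$ blocks in all. Fix a $\frac1{n(1+\tau)}$-net of $S$ whose size has logarithm $O(d\iota_1)$. The following three statements hold together, for all $v$ in the net, with probability at least $1-e^{-\iota}$.

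(a) Every block has $\norm\xi=O(\sqrt{d\iota_1})$, by the Gaussian tail bound.

(b) We have $\sum_t(f_t(x_t)-f_t(v))\le\sum_t\Lambda_t(v)+O(\sqrt{dn\iota_1})$. Indeed, $\E_tg_t^j=\nabla f_t(x_t^j)$, and the sign $\varsigma$ is known when the block starts. So $f_t(x_t)-f_t(v)-\Lambda_t(v)$ has nonpositive conditional mean and absolute value at most $5$. Apply Azuma's inequality and a union bound.

(c) Fewer than $L/4$ blocks have $|\xi^\top V_J^{-1/2}v|<\frac1{20}\norm v_{V_J^{-1}}$. Indeed, each block has this property with conditional probability at most $0.04$. By the Azuma--Hoeffding inequality, the count reaches $L/4$ with probability at most $e^{-L/100}$. This survives the union bound when $C_1$ is large.

By (c), at least half of the full blocks, covering at least $n/4$ steps, have $|\theta^\top v|\ge\frac\tau{20}\norm v_{V^{-1}}$. Also, $\frac23\sum_j|\theta^\top x_t^j|=2\E_t|\theta^\top x_t|\le2\tau\norm\xi\sqrt{2\E_tq_t}$. Sum \eqref{eq:lin}, with $G=3$, over the blocks and use (a), (b) and \eqref{eq:q}. For an absolute constant $C_2$,
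\[
\sum_t\big(f_t(x_t)-f_t(v)\big)\le C_2\iota_1(\sqrt d+\tau d)\sqrt n-\phi(v).
\]
Passing from the net to all of $S$ adds at most $1$. The resulting budget satisfies the inequality in \eqref{eq:par} with $H_1=C_3\sigma^2d^3\iota_1^3$, for a large absolute constant $C_3$. The total failure probability is at most $K(m+2)e^{-\iota}\le\delta$. The safety argument, Lemma \ref{lem:comp} and Section \ref{sec:regret} now apply unchanged.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}

Apply Theorem \ref{thm:kw} to $\gamma\X$ within its span. Let $n=\lceil(hT^2)^{1/3}\rceil$, and play each support point $x$ for $\lceil n\pi(x)\rceil$ consecutive steps. This is safe and takes at most $n+d^2$ steps; if the horizon ends sooner, the claim is trivial. Afterwards, $\beta_1\norm x_{V^{-1}}\le\epsilon$ for all $x\in\X$, where $\epsilon=\beta_1\sqrt{d/n}/\gamma$.

As in \cite{ck}, run gradient descent on $\{x\in\X:\hat a_i^\top x+\beta_1\norm x_{V^{-1}}\le1\text{ for all }i\}$, with step $1/\sqrt T$. By Theorem \ref{thm:ayps}, with probability at least $1-\delta$ this set is safe and contains $x/(1+2\epsilon)$ for every $x\in\X^s$. Then, for every cost sequence, $R(T)\le n+d^2+\sqrt T+2\epsilon T$, which gives the stated bound. There are at most $d^2$ jumps, and gradient descent adds at most $1$ to the movement. \qed

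\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the instances of Section \ref{sec:lower}. Suppose that the adversary's rule does not depend on $\mu$, and that $\mu,\mu'$ differ only in coordinate $i$. Let $\Pb_\mu^{n}$ be the law of the algorithm's random bits and of the first $n$ measurements. By the chain rule,
\[
\mathrm{KL}(\Pb_\mu^n\,\|\,\Pb_{\mu'}^n)=\frac{(\mu_i-\mu_i')^2}{2\sigma^2d'^2}\,\E_\mu\sum_{t\le n}z_{t,i}^2 .
\]
Since $4\sigma^2d'^2\ge h$, Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\mathrm{TV}(\Pb_\mu^n,\Pb_{\mu'}^n)\le|\mu_i-\mu_i'|\Big(\frac1h\,\E_\mu\sum_{t\le n}z_{t,i}^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of (ii)]
Let $\epsilon=\frac1{20}\min\{(h/T)^{1/3},\sqrt{h/U}\}$, and draw $\mu$ uniformly from $\{\pm\epsilon\}^{d'}$. Expectations below include this draw. The adversary plays
\[
c_t=\E[z_t\mid x_1,\dots,x_{t-1}].
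\]
This is well defined by recursion, since the law of $x_1,\dots,x_t$ involves only the rules for $c_1,\dots,c_{t-1}$. It is a fixed function of the past actions, the same for every $\mu$.

Let $P=\E\sum_t|c_t|^2$ and $Q=\E\sum_t|z_t-c_t|^2$. By orthogonality,
\[
\E\sum_t\langle c_t,z_t\rangle=P,\qquad \E\sum_t|z_t|^2=P+Q\le T .
\]
The conditional mean predicts $z_t$ at least as well as $z_{t-1}$ does. Hence $Q\le1+9\E M(T)\le10U$.

The vectors $z_t-c_t$ are martingale differences, $|\mu|=\epsilon$, and $T\ge h\ge64$. Therefore
\[
\E\sum_t\langle\mu,z_t\rangle\le\E\sum_t\langle\mu,c_t\rangle+\epsilon\sqrt Q\le\frac P2+\frac{\epsilon^2T}2+\frac{\epsilon T}8 .
\]

If $\mu'$ is $\mu$ with coordinate $i$ flipped, then $|\Gamma_i-T\mu_i|+|\Gamma_i-T\mu_i'|\ge2T\epsilon$, and so
\[
\tfrac12\big(\E_\mu|\Gamma_i-T\mu_i|+\E_{\mu'}|\Gamma_i-T\mu_i'|\big)\ge T\epsilon\big(1-\mathrm{TV}(\Pb_\mu^T,\Pb_{\mu'}^T)\big).
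\]
Average over $\mu$ and $i$, as in Assouad's lemma. By \eqref{eq:tv} and Jensen's inequality,
\[
\frac1{d'}\E\norm{\Gamma-T\mu}_1\ge T\epsilon\Big(1-2\epsilon\sqrt{P/h}-2\epsilon\sqrt{Q/h}\Big).
\]
Substitute these bounds into \eqref{eq:id}, and use $P/2-2T\epsilon^2\sqrt{P/h}\ge-2T^2\epsilon^4/h$. This gives
\[
\E[5R(T)+W(T)]\ge T\epsilon\Big(\frac78-\frac\epsilon2-\frac{2T\epsilon^3}h-2\epsilon\sqrt{\frac Qh}\Big)
\ge T\epsilon\Big(\frac78-\frac1{40}-\frac1{4000}-\frac{\sqrt{10}}{10}\Big)\ge\frac{T\epsilon}2 .
\]
Some value of $\mu$ attains at least this average.
\end{proof}

\begin{proof}[Proof of (i)]
Take $c_t=z_t$ and $\epsilon=\frac1{20}(h/T)^{1/3}$. The same computation applies with $Q=0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $c_t=0$. The right side of the identity in \eqref{eq:id} is then the average over $i$ of $\sum_t(|\mu_i|-\mu_iz_{t,i})$, and every summand is nonnegative. Let $r=h(T/h)^{\alpha_K}$ and
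\[
T_k=h\,(r/h)^{2-2^{1-k}}\quad(0\le k\le K+1),\qquad \epsilon_k=\frac{\sqrt{h/T_k}}{4(K+1)}\quad(0\le k\le K).
\]
Then $T_0=h$, $T_{K+1}=T$ and $T_{k+1}\sqrt{h/T_k}=r$. So $\epsilon_k\lfloor T_{k+1}\rfloor\ge r/(8(K+1))$. Independently for each $i$, draw $(k,\pm)$ uniformly from $\{0,\dots,K\}\times\{+,-\}$ and set $\mu_i=\pm\epsilon_k$.

Let $E_k$ be the event that $k$ is the least index with $t_{k+1}\ge\lfloor T_{k+1}\rfloor$. The events $E_0,\dots,E_K$ partition the sample space, and $t_k\le T_k$ on $E_k$. Fix $i$ and the other coordinates of $\mu$, and define
\[
Y_{k,\pm}=\frac{\mathbf 1_{E_k}}{\lfloor T_{k+1}\rfloor}\sum_{t\le T_{k+1}}(1\mp z_{t,i})\in[0,2].
\]
This is a function of the random bits and of the first $\lfloor T_k\rfloor$ measurements. Write $\E_{k,\pm}$ and $\E_0$ for expectation under $\mu_i=\pm\epsilon_k$ and $\mu_i=0$. By \eqref{eq:tv}, $\E_{k,\pm}Y_{k,\pm}\ge\E_0Y_{k,\pm}-\frac1{2(K+1)}$. Also $Y_{k,+}+Y_{k,-}=2\cdot\mathbf 1_{E_k}$. Averaging over $(k,\pm)$,
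\[
\E\sum_t(|\mu_i|-\mu_iz_{t,i})\ge\frac r{8(K+1)^2}\sum_{k=0}^K\Big(\E_0\mathbf 1_{E_k}-\frac1{2(K+1)}\Big)=\frac r{16(K+1)^2}.
\]
Now average over the other coordinates and over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\delta=1/T$ and $K_*=\lceil\log_2\log_2T\rceil$. Since $0\le\alpha_K-\frac12\le2^{-K}$, for $K\ge K_*$ we have
\begin{equation}\label{eq:sat}
\sqrt{hT}\le h(T/h)^{\alpha_K}\le2\sqrt{hT}.
\end{equation}

\emph{Lower bounds.} If an algorithm guarantees regret $r$, then \eqref{eq:id} gives $\E[5R(T)+W(T)]\le5r+3$. Theorem \ref{thm:lower}(i) gives the reactive bound, and (ii) gives the term in $U$. Part (iii) gives the term in $K$ when $K\le K_*$. When $K>K_*$, this term follows from \eqref{eq:sat} and part (ii) with $U=T$, which applies to every algorithm.

\emph{Upper bounds.} Proposition \ref{prop:det} gives the reactive bound. For adaptive adversaries we may assume $K\le K_*$, by \eqref{eq:sat}. If $T<H/\gamma^4$, always playing $0$ has regret at most $T\le\sqrt{HT}/\gamma^2$, which suffices. Otherwise, let
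\[
r=\max\big\{H(T/H)^{\alpha_K},\ T\sqrt{3KH/U}\big\}\ge\sqrt{HT}\ge H/\gamma^2 .
\]

Suppose first that $r>(HT^2)^{1/3}$. Since $\alpha_K\le2/3$, this means $T\sqrt{3KH/U}>(HT^2)^{1/3}$. The claimed rate is then $\tilde\Theta((hT^2)^{1/3})$, and Proposition \ref{prop:det} attains it.

Suppose instead that $r\le(HT^2)^{1/3}$, so that $\bar n=HT^2/r^2$ lies in $[r,T]$. Use TS-PGD with
\[
n_k=\big\lceil\min\{H(r/H)^{2-2^{-k}},\ \bar n\}\big\rceil\quad(k<K),\qquad n_K=T,
\]
discarding any phases that would start after step $T$. Then $n_0=\lceil r\rceil$, and the movement is at most $1+K\lceil\bar n\rceil\le3K\bar n\le U$.

We claim that $n_{k+1}\sqrt{H/n_k}\le2r$. If $n_k\ge\bar n$, this follows from $n_{k+1}\le T$. Otherwise it follows from $n_k\ge H(r/H)^{2-2^{-k}}$ and $n_{k+1}\le2H(r/H)^{2-2^{-k-1}}$. For $k+1=K$, the latter inequality holds because $r\ge H(T/H)^{\alpha_K}$.

Theorem \ref{thm:upper} now gives $R(T)=O((K+1/\gamma)\,r)$. Since $H=\tilde\Theta(h)$ and $T\sqrt{3KH/U}\le r\le(HT^2)^{1/3}$, this is the claimed rate. \qed

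\end{document}
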